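# Approximating Concavely Parameterized Problems Along Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization problems that are concave and Lipschitz in a fixed number $p$ of parameters, when the parameters move along a curve. On a line segment, $\Theta(1/\sqrt\varepsilon)$ solutions are known to be sufficient, and necessary in the worst case, for accuracy $\varepsilon$. We show that on curves of Hölder smoothness $\alpha\in[1,2]$ the worst-case number is $\Theta(\varepsilon^{-\nu})$ with $\nu=(1-(1-\alpha/2)^p)/\alpha$. Hence, for $p\ge2$, the square root bound fails for every $\alpha<2$. For Lipschitz curves the exponent is $1-2^{-p}$. We also determine the exponent for Lipschitz surfaces, and give an algorithm whose number of calls to an approximate solver matches these bounds. Two consequences are tight worst-case bounds of $\Theta(\varepsilon^{-3/4})$: one for support vector machines whose two class costs both increase within $[1,2]$, and one for approximating the convex hull of a unit-length curve in $\mathbb R^3$ by a polytope with few vertices.

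## 1 Introduction

**Problem description.** Fix integers $p,k\ge1$ and a number $\alpha\in[1,2]$, and put $I=[0,1]^k$. A *problem* consists of a nonempty set $D$, a convex set $\Theta\subseteq\mathbb R^p$, a function $F:\Theta\times D\to\mathbb R$, and a map $\gamma:\mathbb R^k\to\mathbb R^p$ with $\gamma(I)\subseteq\Theta$. We assume the following.

- **(A1)** $\inf_{x\in D}F(\theta,x)>-\infty$ for every $\theta\in\gamma(I)$.
- **(A2)** Every $F(\cdot,x)$ is concave and has a supergradient of norm at most $1$ at each point of $\gamma(I)$.
- **(A3)** For every $t\in\mathbb R^k$ there is a matrix $J(t)$ with $\|J(t)\|\le1$ such that
$$|\gamma(t')-\gamma(t)-J(t)(t'-t)|\le|t'-t|^\alpha\qquad\text{for all }t'.$$

For $\alpha=1$, every $1$-Lipschitz map satisfies (A3). For $\alpha>1$ it suffices that the derivative is bounded by $1$ and is $(\alpha-1)$-Hölder with constant $1$. Bounds $G$ in (A2) and $\Lambda$ in (A3) reduce to this normalization by replacing $\varepsilon$ with $\varepsilon/(G\Lambda)$. Our main interest is in curves, that is, $k=1$.

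Write
$$f(t,x)=F(\gamma(t),x),\qquad h(t)=\inf_{x\in D}f(t,x),\qquad \varepsilon(t,x)=f(t,x)-h(t).$$
We use the terminology of Giesen, Laue, Mueller and Swiercy [10]. A point $x$ is an *$\varepsilon$-approximation* at $t$ if $\varepsilon(t,x)\le\varepsilon$. An *$\varepsilon$-path* is a subset of $D$ that provides such a point for each $t\in I$, and the *$\varepsilon$-path complexity* is the least size of an $\varepsilon$-path. Throughout, $0<\varepsilon<1$, and the constants hidden by $O$, $\Omega$, $\Theta(\cdot)$ and $\lesssim$ depend only on $p$ and $k$.

**Motivation.** A learning problem with several weighted terms has the form
$$f(t,x)=r(x)+\gamma_1(t)\,l_1(x)+\dots+\gamma_p(t)\,l_p(x).$$
The weights may be class costs [2], group weights, or the strengths of several regularizers. When they are tuned one at a time, or drift, they trace a curve that need not be smooth. The problem still has a single parameter $t$, but it is no longer concave in $t$. We ask how much of the one-parameter theory survives.

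**Previous work.** Giesen et al. [10] proved that problems which are concave in one parameter have path complexity $O(1/\sqrt\varepsilon)$, and that $\frac12x^2-tx$ attains this order. Bounds for the Lasso and for losses with additional regularity appear in [14, 15]. Without concavity, paths of size $O(1/\varepsilon)$ were obtained in [9, 11], and product bounds for multi-dimensional domains in [4]. If the solution depends smoothly on the parameter, one can do better by fitting basis functions instead of listing solutions [7]. We make no such assumption.

The polytope approximations of Dudley [8] and of Bronshteyn and Ivanov [5] cover a whole $p$-dimensional cube with $O(\varepsilon^{-p/2})$ solutions. For $p\ge2$ this is no better than a uniform grid on the curve. To our knowledge, the bounds available for Lipschitz curves were therefore $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$, for every $p\ge2$. The closest geometric results that we know concern planar convex bodies. They bound the approximability of the body in terms of the dimension of its set of extreme points [3, 19].

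Our proofs use several known ideas. Counting disjoint cells adapted to a convex set, together with their polars, is central to [1]. Integrating the Hessian determinant of a log-Laplace transform is a device of Klartag [13], and the self-concordance of such transforms was exploited by Bubeck and Eldan [6]. Our algorithm belongs to the family of sandwich methods that refine where the gap is largest [12, 18].

**Contributions.** Let $\beta=1-\alpha/2$, with the convention $0^0=1$, and let
$$\nu=\nu(p,k,\alpha)=\frac12\sum_{i=1}^p\beta^{\lceil i/k\rceil-1}.$$
We show that *if $k=1$ or $\alpha=1$, then the worst-case $\varepsilon$-path complexity is $\Theta(\varepsilon^{-\nu})$* (Theorems 7 and 8). For curves, $\nu=(1-\beta^p)/\alpha$ takes the following values.

| | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| $\alpha=2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $\alpha=3/2$ | $1/2$ | $5/8$ | $21/32$ | $2/3$ |
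| $\alpha=1$ | $1/2$ | $3/4$ | $7/8$ | $1$ |

The first column is the result of [10]. The first row follows from it too, because $f(t,x)-t^2$ is concave when $\alpha=2$. Our lower bound shows that the exponent $1/2$ extends to no other pair $(p,\alpha)$.

Under the same assumptions, a path can be computed with $O(\varepsilon^{-\nu})$ calls to a solver that returns an approximate solution with its value and a supergradient (Theorem 11). Section 5 treats support vector machines and convex hulls of curves. The lower bound holds for all $p,k,\alpha$, but we do not prove a matching upper bound when $k\ge2$ and $\alpha>1$.

## 2 Upper Bound

We bound the size of the following configurations.

**Definition 1.** *Pairs $(\theta_i,y_i)\in\mathbb R^p\times\mathbb R^p$, $i=1,\dots,n$, are* $\varepsilon$-separated *if there are reals $a_i,b_j$ such that the numbers $g_{ij}=\langle\theta_i,y_j\rangle+a_i+b_j$ satisfy*
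$$g_{ij}\ge0\ \text{ for all }i,j,\qquad g_{ii}\le\varepsilon,\qquad \max\{g_{ij},g_{ji}\}\ge3\varepsilon\ \text{ for }i\ne j.$$

One should think of $g_{ij}$ as the error of the $j$-th solution, linearized in $\theta$, at the $i$-th parameter. For $i\ne j$ the definition implies
$$\langle\theta_i-\theta_j,\,y_j-y_i\rangle=g_{ij}+g_{ji}-g_{ii}-g_{jj}\ge\varepsilon.\tag{1}$$

We first surround the points $\theta_i$ by disjoint ellipsoids. At every scale we then give the ellipsoids weights whose sum is bounded. Finally we show that each ellipsoid, whatever its shape, has weight at least $\varepsilon^\nu$ at one of $p+1$ fixed scales.

Let $B$ be the closed unit ball of $\mathbb R^p$. We start with a version of the standard fact that the mode of a log-concave density is close to its mean.

**Lemma 2.** *Let $\mu$ be a log-concave probability density on $B$ with mean $m$, and let $\mu(y_0)\ge e^{-1}\sup\mu$. If $\langle u,y\rangle$ has variance $\sigma^2$ under $\mu$, then $|\langle u,y_0-m\rangle|\le8(p+1)\sigma$.*

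*Proof.* By Chebyshev's inequality, $S=\{y:|\langle u,y-m\rangle|\le2\sigma\}$ has mass at least $3/4$. Let $s=1/(2p+2)$. Log-concavity gives
$$\mu((1-s)y+sy_0)\ge e^{-s}\mu(y)\ge(1-s)\mu(y).$$
So $(1-s)S+sy_0$ has mass at least $\frac34(1-s)^{p+1}\ge\frac38$, and it meets $S$. This forces $s|\langle u,y_0-m\rangle|\le4\sigma$. ∎

**Lemma 3.** *Let $(\theta_i,y_i)$ be $\varepsilon$-separated with $y_i\in B$, and let $r=1/(300p)$. There is a smooth $\psi:\mathbb R^p\to\mathbb R$ with $|\nabla\psi|\le1$ and $H:=\nabla^2\psi/\varepsilon\succ0$ such that the ellipsoids*
$$E_i=\{\theta:(\theta-\theta_i)^TH(\theta_i)(\theta-\theta_i)\le r^2\}$$
*are pairwise disjoint, and $H\succeq H(\theta_i)/4$ on $E_i$.*

*Proof.* Let $V(y)=\max_i(-\langle\theta_i,y\rangle-a_i)$. This function is convex, and $V(y)+\langle\theta_i,y\rangle\ge-a_i$ for all $y$. Since all $g_{ji}\ge0$, we have $V(y_i)\le b_i$, and so $V(y_i)+\langle\theta_i,y_i\rangle\le\varepsilon-a_i$. Thus $y_i$ minimizes $V+\langle\theta_i,\cdot\rangle$ up to $\varepsilon$.

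Define
$$\psi(\theta)=\varepsilon\log\int_B\exp\Big(-\frac{V(y)+\langle\theta,y\rangle}{\varepsilon}\Big)\,dy .$$
Let $\mu_\theta$ be the log-concave probability density proportional to the integrand, and let $m(\theta)\in B$ be its mean. Differentiation gives $\nabla\psi=-m$ and $H(\theta)=\operatorname{Cov}(\mu_\theta)/\varepsilon^2\succ0$. Write $|u|_\theta=(u^TH(\theta)u)^{1/2}$. Lemma 2 yields
$$|\langle u,y_i-m(\theta_i)\rangle|\le8(p+1)\,\varepsilon\,|u|_{\theta_i}.\tag{2}$$

Marginals of log-concave densities are log-concave [17], and a centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [6, Lemma 2]. Take $X=-\langle u,y-m(\theta)\rangle/\varepsilon$. Its third moment is the third derivative of $\psi/\varepsilon$ in direction $u$, which is therefore at most $2|u|_\theta^3$ in absolute value. So $\psi/\varepsilon$ is self-concordant, and [16, Theorem 2.1.1] gives
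$$\tfrac12|u|_\theta\le|u|_{\theta'}\le2|u|_\theta\qquad\text{whenever }|\theta'-\theta|_\theta\le\tfrac12.\tag{3}$$
In particular, $H\succeq H(\theta_i)/4$ on $E_i$.

Let $\theta\in E_i$. Integrating $\varepsilon H$ along the segment from $\theta_i$ to $\theta$ and using (3), we get $|\langle u,m(\theta)-m(\theta_i)\rangle|\le4r\varepsilon|u|_{\theta_i}$. Together with (2) and (3),
$$|\langle u,y_i-m(\theta)\rangle|\le(8p+9)\,\varepsilon|u|_{\theta_i}\le34p\,\varepsilon|u|_\theta .$$
If also $\theta\in E_j$ with $j\ne i$, then $u=\theta_i-\theta_j$ has $|u|_\theta\le4r$. Hence $\langle u,y_j-y_i\rangle\le272pr\varepsilon<\varepsilon$, contradicting (1). ∎

Assume now in addition that $\theta_i=\gamma(t_i)$ with $t_i\in I$, where $\gamma$ satisfies (A3). Put $H_i=H(\theta_i)$ and $J_i=J(t_i)$. For $0<\delta\le1$ let
$$A_i(\delta)=\mathrm{Id}+\delta^{2-2\alpha}J_iJ_i^T .$$
Let $s_1(\delta)\ge\dots\ge s_p(\delta)>0$ be the square roots of the eigenvalues of $H_i^{1/2}A_i(\delta)H_i^{1/2}$; we suppress their dependence on $i$. The *weight* of the $i$-th ellipsoid at scale $\delta$ is
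$$W_i(\delta)=\delta^k\prod_{l=1}^p\max\Big\{\varepsilon s_l(\delta),\ \min\Big\{1,\frac1{\delta^\alpha s_l(\delta)}\Big\}\Big\}.$$

**Lemma 4.** *If $\varepsilon\le\delta^\alpha\le1$, then $\sum_iW_i(\delta)\lesssim1$.*

*Proof.* (i) *Smoothing $\gamma$.* Fix a smooth even probability density supported in the unit ball of $\mathbb R^k$, rescale it to radius $\delta$, and let $\gamma_\delta$ be its convolution with $\gamma$. This convolution preserves affine maps. The remainder in (A3) at a point $t_0$ is at most $4\delta^\alpha$ within distance $2\delta$ of $t_0$. Hence there is $C=C(k)$ such that, for $|t-t_0|\le\delta$,
$$\begin{gathered}|\gamma_\delta(t)-\gamma(t_0)-J(t_0)(t-t_0)|\le4\delta^\alpha,\\ \|\gamma_\delta'(t)-J(t_0)\|\le C\delta^{\alpha-1},\qquad\|\gamma_\delta''(t)\|\le C\delta^{\alpha-2}.\end{gathered}\tag{4}$$

(ii) *An integral bound.* On $Q=[-1,2]^k\times5B$ define
$$T(t,v)=\gamma_\delta(t)+\delta^\alpha v,\qquad\Phi(t,v)=\psi(T(t,v))+\tfrac{C+1}2\,\delta^{\alpha-2}|t|^2+\tfrac12\delta^\alpha|v|^2 .$$
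Let $S=\operatorname{diag}(\delta^{\alpha-2}\mathrm{Id}_k,\ \delta^\alpha\mathrm{Id}_p)$. By the chain rule, (4) and $|\nabla\psi|\le1$,
$$\nabla^2\Phi\succeq S+\varepsilon\,(T')^TH(T)\,T' .$$
In particular, $\nabla\Phi$ is injective. Its $t$-component has norm $O(\delta^{\alpha-2})$, and its $v$-component has norm at most $6\delta^\alpha$. Therefore
$$\int_Q\det\nabla^2\Phi=\operatorname{vol}\nabla\Phi(Q)\lesssim\det S .$$
We have $T'S^{-1}(T')^T=\delta^\alpha A$, where $A=\mathrm{Id}+\delta^{2-2\alpha}\gamma_\delta'(\gamma_\delta')^T$. The identity $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$ now gives
$$\int_Q\det\big(\mathrm{Id}+\varepsilon\delta^\alpha H(T)A\big)\lesssim1.\tag{5}$$

(iii) *The share of one ellipsoid.* The sets
$$Q_i=\{(t,v)\in Q:\ |t-t_i|\le\delta,\ T(t,v)\in E_i\}$$
are disjoint by Lemma 3. On $Q_i$ we have $H(T)\succeq H_i/4$. Also, (4) gives $\delta^{1-\alpha}|J_i^Tu|\le\delta^{1-\alpha}|(\gamma_\delta')^Tu|+C|u|$ there, so $A\succeq cA_i(\delta)$ for a constant $c>0$. For positive semidefinite $X,Y$, the determinant $\det(\mathrm{Id}+XY)$ is monotone in each argument. So on $Q_i$ the integrand of (5) is $\gtrsim\prod_l(1+\varepsilon\delta^\alpha s_l^2)$, where $s_l=s_l(\delta)$.

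To bound the volume of $Q_i$, let $X_i$ be the set of all $(\xi,\zeta)$ in the unit ball of $\mathbb R^k\times\mathbb R^p$ with $|H_i^{1/2}(\delta J_i\xi+\delta^\alpha\zeta)|\le r$. The linear map in this condition has singular values $\delta^\alpha s_l$. In a basis of right singular vectors, $X_i$ thus contains a box with $k$ half-sides $r/\sqrt{k+p}$ and $p$ half-sides $\min\{1,1/(\delta^\alpha s_l)\}\,r/\sqrt{k+p}$. Map $(\xi,\zeta)\in X_i$ to
$$t=t_i+\delta\xi,\qquad v=\zeta-\delta^{-\alpha}\big(\gamma_\delta(t)-\theta_i-\delta J_i\xi\big).$$
This map is injective with Jacobian $\delta^k$. By (4) we have $|v|\le5$, and $T(t,v)=\theta_i+\delta J_i\xi+\delta^\alpha\zeta\in E_i$. So the image lies in $Q_i$, and $Q_i$ contributes to (5) at least a constant times
$$\delta^k\prod_l(1+\varepsilon\delta^\alpha s_l^2)\min\Big\{1,\frac1{\delta^\alpha s_l}\Big\}.$$
The $l$-th factor is clearly at least $\min\{1,1/(\delta^\alpha s_l)\}$. It is also at least $\varepsilon s_l$. This is immediate if $\delta^\alpha s_l\ge1$, and otherwise it follows from $\varepsilon s_l\le\delta^\alpha s_l<1$. So the contribution is $\gtrsim W_i(\delta)$. ∎

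The scales that we use are
$$\delta_0=1,\qquad\delta_j=\sqrt\varepsilon\;\delta_{j-1}^{\,\beta}\quad(j=1,\dots,p).$$
They are nonincreasing and satisfy $\delta_j^\alpha=\varepsilon^{1-\beta^j}\in[\varepsilon,1]$.

**Lemma 5.** *If $k=1$ or $\alpha=1$, then $\max_{0\le j\le p}W_i(\delta_j)\ge\varepsilon^\nu$ for every $i$.*

*Proof.* (i) Let $k=1$, so that $\delta_p=\varepsilon^\nu$. For $\delta'\le\delta$ we have $A_i(\delta')\succeq A_i(\delta)$, so every ratio $s_l(\delta')/s_l(\delta)$ is at least $1$. The product of all $p$ ratios is
$$\left(\frac{1+\delta'^{\,2-2\alpha}|J_i|^2}{1+\delta^{2-2\alpha}|J_i|^2}\right)^{1/2}\le(\delta/\delta')^{\alpha-1}.$$
Hence every partial product obeys the same bound:
$$\prod_{l\le m}s_l(\delta)\ge(\delta'/\delta)^{\alpha-1}\prod_{l\le m}s_l(\delta')\qquad(m\le p).\tag{6}$$

Put $Z_j=\delta_j\prod_{l\le p-j}\varepsilon s_l(\delta_j)$, so that $Z_p=\delta_p$. Let $j^*$ be the largest $j\in\{1,\dots,p\}$ with $\delta_j^\alpha s_{p-j+1}(\delta_j)\le1$, and let $j^*=0$ if there is none. In $W_i(\delta_{j^*})$ the factors with $l>p-j^*$ are at least $1$. Therefore $W_i(\delta_{j^*})\ge Z_{j^*}$.

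For $j>j^*$ we have $s_{p-j+1}(\delta_j)>\delta_j^{-\alpha}$, and (6) gives
$$Z_{j-1}\ge\delta_{j-1}\Big(\frac{\delta_j}{\delta_{j-1}}\Big)^{\alpha-1}\cdot\frac{Z_j}{\delta_j}\cdot\frac{\varepsilon}{\delta_j^\alpha}=Z_j\,\frac{\varepsilon\,\delta_{j-1}^{2-\alpha}}{\delta_j^2}=Z_j .$$
Thus $Z_{j^*}\ge Z_p=\varepsilon^\nu$.

(ii) Let $\alpha=1$. Now $s_l$ does not depend on $\delta$, and $\delta_j=\varepsilon^{1-2^{-j}}$. Write $\varepsilon s_l=\varepsilon^{z_l}$. Then
$$\log_\varepsilon W_i(\delta_j)=k(1-2^{-j})+\sum_l\phi_j(z_l),\qquad\phi_j(z)=\min\{z,\max\{0,2^{-j}-z\}\}.$$
Let $p=qk+\rho$ with $0\le\rho<k$. Use the weights $w_0=1$ and $w_j=2^{j-1}$ for $1\le j\le q$. They satisfy $\sum w_j=2^q$ and $\sum w_j2^{-j}=1+q/2$.

The function $\phi=\sum_{j\le q}w_j\phi_j$ is continuous and piecewise linear. It is nonpositive for $z\le0$ and zero for $z\ge1$. Its other breakpoints are among the points $2^{-a}$ with $1\le a\le q+1$, where it equals $2^{-a}\sum_{j<a}w_j=\frac12$. So $\phi\le\frac12$, and
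$$2^{-q}\sum_{j\le q}w_j\log_\varepsilon W_i(\delta_j)\le k-2^{-q}\Big(k+\frac{kq}2-\frac p2\Big)=k(1-2^{-q})+\rho\,2^{-q-1}=\nu .$$
Some $j$ therefore has $\log_\varepsilon W_i(\delta_j)\le\nu$. Since $\varepsilon<1$, this is the claim. ∎

**Lemma 6.** *Let $k=1$ or $\alpha=1$, and let $\gamma$ satisfy (A3). An $\varepsilon$-separated family in $\gamma(I)\times B$ has size $O(\varepsilon^{-\nu})$.*

*Proof.* By Lemmas 5 and 4, $\;n\varepsilon^\nu\le\sum_{j=0}^p\sum_iW_i(\delta_j)\lesssim1$. ∎

**Theorem 7.** *If $k=1$ or $\alpha=1$, then every problem has an $\varepsilon$-path of size $O(\varepsilon^{-\nu})$.*

*Proof.* As long as $\{x_1,\dots,x_{i-1}\}$ is not an $\varepsilon$-path, choose $t_i\in I$ at which none of these points is an $\varepsilon$-approximation. Let $x_i$ be any $(\varepsilon/3)$-approximation at $t_i$, and let $y_i\in B$ be a supergradient of $F(\cdot,x_i)$ at $\theta_i=\gamma(t_i)$. The numbers
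$$g_{ij}=F(\theta_j,x_j)+\langle y_j,\theta_i-\theta_j\rangle-h(t_i)$$
satisfy $g_{ij}\ge\varepsilon(t_i,x_j)\ge0$ and $g_{ii}\le\varepsilon/3$, and $g_{ij}>\varepsilon$ for $j<i$. So the pairs $(\theta_i,y_i)$ are $(\varepsilon/3)$-separated. By Lemma 6 the process stops after $O(\varepsilon^{-\nu})$ steps. ∎

It matters here that a path is a set, so that a solution may be reused. For example, take $D=\{\pm1\}$, $F(\theta,x)=\theta x$ and $\gamma(t)=\varepsilon\sin(t/\varepsilon)$. Two solutions suffice, but one has to switch between them $\Omega(1/\varepsilon)$ times.

## 3 Lower Bound

The hard problem is a sum of $p$ rescaled copies of the parabola from [10]. In the case of a curve, each coordinate of $\gamma$ completes a full oscillation in roughly the time for which the solution in the preceding coordinate stays valid. Its amplitude is of the largest order that (A3) permits.

**Theorem 8.** *For all $p,k,\alpha$ and $\varepsilon$ there is a problem with $\varepsilon$-path complexity $\Omega(\varepsilon^{-\nu})$. In this problem $D=[-1,1]^p$, and $F$ is affine in $\theta$ and convex quadratic in $x$.*

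*Proof.* Let $K=80p\cdot256^p$ and $\eta=K\sqrt p\,\varepsilon$. We may assume $\eta\le1$, since the complexity is always at least $1$. Put
$$m_j=8\big\lceil\eta^{-\beta^{j-1}/2}\big\rceil,\qquad M_j=m_1\cdots m_j,\qquad M_0=1.$$
For $i\le p$ let $j(i)=\lceil i/k\rceil$ and $a(i)=i-(j(i)-1)k$. Define
$$c_i=\eta\,m_{j(i)}^2,\qquad\tau_i(t)=\sin\big(2\pi M_{j(i)-1}t_{a(i)}\big),\qquad\gamma_i(t)=\frac{c_i}K\,\tau_i(t),$$
$$F(\theta,x)=\frac1{\sqrt p}\sum_{i=1}^p\Big(\frac{c_i}{2K}x_i^2-\theta_ix_i\Big).$$

Conditions (A1) and (A2) are clear. For (A3), note that $m_j\le16\eta^{-\beta^{j-1}/2}$. So, with $j=j(i)$,
$$c_iM_{j-1}^\alpha\le256\,\eta^{1-\beta^{j-1}}\cdot256^{j-1}\eta^{-(1-\beta^{j-1})}\le256^p .$$
This gives $|\gamma|\le1$ and $\|\gamma'\|\le1$. Moreover,
$$|\sin(u+z)-\sin u-z\cos u|\le\min\{2|z|,z^2/2\}\le2|z|^\alpha.$$
Hence, with $J=\gamma'$, the remainder in (A3) is at most $8\pi^2p\,256^pK^{-1}|t'-t|^\alpha\le|t'-t|^\alpha$.

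The optimal solution at $t$ is $\tau(t)$, and
$$\varepsilon(t,x)=\frac\varepsilon2\sum_{i=1}^pm_{j(i)}^2\big(x_i-\tau_i(t)\big)^2.\tag{7}$$

Consider the integer vectors $\omega$ with $0\le\omega_i<m_{j(i)}/8$. There are at least $\eta^{-\nu}$ of them. Given $\omega$, put $\sigma_i=0$ for $i>p$, and
$$\sigma_i=\frac{\omega_i+\sigma_{i+k}}{m_{j(i)}}\quad(i=p,\dots,1),\qquad t^\omega=(\sigma_1,\dots,\sigma_k).$$
By induction, $\sigma_i\in[0,\frac18)$ and $M_{j(i)-1}t^\omega_{a(i)}\equiv\sigma_i\pmod 1$. Thus $t^\omega\in I$ and $\tau_i(t^\omega)=\sin2\pi\sigma_i$.

If $\omega_i\ne\omega_i'$, then $|\sigma_i-\sigma_i'|\ge7/(8m_{j(i)})$. The slope of $\sin2\pi\sigma$ on $[0,\frac18]$ is at least $\sqrt2\pi$, so
$$|\tau_i(t^\omega)-\tau_i(t^{\omega'})|>3/m_{j(i)}.$$
By (7), every $x\in D$ then satisfies
$$\max\{\varepsilon(t^\omega,x),\ \varepsilon(t^{\omega'},x)\}>\tfrac98\varepsilon .\tag{8}$$
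An $\varepsilon$-path therefore needs a different point for each $\omega$. ∎

This problem depends on $\varepsilon$. The dependence can be removed at the cost of a logarithmic factor.

**Corollary 9.** *For all $p,k,\alpha$ there is a single problem whose $\varepsilon$-path complexity is $\Omega\big((\varepsilon\log^8(1/\varepsilon))^{-\nu}\big)$ as $\varepsilon\to0$.*

*Proof.* Let $(F^l,\gamma^l)$ be the problem above for accuracy $2^{-l}$, for all $l$ large enough that $\eta\le1$. Fix a smooth function $\chi$ that equals $1$ on $I$ and is supported in $(-1,2)^k$. Since $\gamma^l$ is bounded by $1$ and $1$-Lipschitz, the product rule shows that $c\chi\gamma^l$ satisfies (A3) for some constant $c=c(k)>0$.

Let $\rho_l=1/(6l^2)$. As $\sum3\rho_l<1$, there are disjoint cubes $o_l+\rho_l[-1,2]^k$ in $I$. On the product of the sets $D$, define
$$\gamma(t)=\sum_lc\rho_l^3\,(\chi\gamma^l)\Big(\frac{t-o_l}{\rho_l}\Big),\qquad F\big(\theta,(x^l)_l\big)=\sum_lc\rho_l^4\,F^l\Big(\frac\theta{c\rho_l^3},x^l\Big).$$
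Conditions (A1)–(A3) hold because $\sum\rho_l<1$. The errors of the summands add up. So on $o_l+\rho_lI$ the error is at least $c\rho_l^4$ times the error in the $l$-th problem. The complexity is thus $\Omega(2^{l\nu})$ whenever $\varepsilon\le c\rho_l^42^{-l}$. Take the largest such $l$. ∎

## 4 Generic Algorithm

The construction in Theorem 7 has to test whether a known solution is an $\varepsilon$-approximation, and for this it needs $h$. In [10] the test is carried out with a problem-specific quadratic minorant of $h$. Here we build a minorant from the values that the solver has already returned.

### 4.1 Certificate and algorithm

Let $\eta=\varepsilon/10$. The algorithm knows $\gamma$ and has access to an oracle SOLVE. On input $t_j\in I$, the oracle returns an $\eta$-approximation $x_j$, its value $v_j=f(t_j,x_j)$, and a supergradient $y_j\in B$ of $F(\cdot,x_j)$ at $\theta_j=\gamma(t_j)$. For a weighted sum of losses, $y_j$ is just the vector of the losses of $x_j$. From the calls made so far we form
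$$U(\theta)=\min_j\big(v_j+\langle y_j,\theta-\theta_j\rangle\big),\qquad L(\theta)=\min_{z\in B}\max_j\big(v_j+\langle z,\theta-\theta_j\rangle\big).$$

**Lemma 10.** *For every $t\in I$ we have $L(\gamma(t))-\eta\le h(t)\le\min_jf(t,x_j)\le U(\gamma(t))$.*

*Proof.* Only the first inequality needs an argument. Let $x\in D$, and let $z\in B$ be a supergradient of $F(\cdot,x)$ at $\theta=\gamma(t)$. For every $j$,
$$v_j-\eta\le h(t_j)\le F(\theta_j,x)\le F(\theta,x)+\langle z,\theta_j-\theta\rangle .$$
Hence $F(\theta,x)\ge L(\theta)-\eta$. ∎

---
**Algorithm 1** CURVEPATH

**Input:** $\gamma$, the oracle SOLVE, and $\varepsilon$
**Output:** an $\varepsilon$-path

1. Call SOLVE at an arbitrary point of $I$.
2. Choose $t\in I$ that maximizes $U(\gamma(t))-L(\gamma(t))$.
3. If the maximum is at most $9\eta$, return all solutions found so far.
4. Call SOLVE at $t$, update $U$ and $L$, and go to Step 2.

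---

The maximum in Step 2 exists by continuity. Finding it requires no oracle call, and we count only oracle calls.

### 4.2 Analysis of the generic algorithm

**Theorem 11.** *If $k=1$ or $\alpha=1$, then Algorithm 1 returns an $\varepsilon$-path after $O(\varepsilon^{-\nu})$ calls to SOLVE.*

*Proof.* The output is an $\varepsilon$-path by Lemma 10. For $i\ge2$ let $U_i,L_i$ be the two functions just before the $i$-th call, so that $\Delta_i=U_i(\theta_i)-L_i(\theta_i)>9\eta$. We split these calls into two classes and show that each gives a separated family.

(i) Consider the calls with $U_i(\theta_i)-h(t_i)\ge3\eta$. For $i,j$ in this class let
$$g_{ij}=v_j+\langle y_j,\theta_i-\theta_j\rangle-h(t_i).$$
Then $g_{ij}\ge0$ and $g_{ii}\le\eta$, and $g_{ij}\ge3\eta$ for $j<i$. So the pairs $(\theta_i,y_i)$ are $\eta$-separated.

(ii) Consider the remaining calls. Let $z_i\in B$ attain the minimum that defines $L_i(\theta_i)$, and put $\lambda_i(\theta)=U_i(\theta_i)+\langle z_i,\theta-\theta_i\rangle$. Using $z_i$ in the definition of $L_i(\theta)$ shows that $L_i\le\lambda_i-\Delta_i$. By the choice of $t_i$ in Step 2, for all $t\in I$,
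$$h(t)\le U_i(\gamma(t))\le L_i(\gamma(t))+\Delta_i\le\lambda_i(\gamma(t)).$$
Hence the numbers $g_{ji}=\lambda_i(\theta_j)-h(t_j)$ are nonnegative, and $g_{ii}<3\eta$ in this class. For $j<i$, the definition of $z_i$ gives
$$h(t_j)\le v_j\le L_i(\theta_i)+\langle z_i,\theta_j-\theta_i\rangle=\lambda_i(\theta_j)-\Delta_i,$$
so $g_{ji}>9\eta$. Thus the pairs $(\theta_i,z_i)$ are $3\eta$-separated.

By Lemma 6, each class has $O(\varepsilon^{-\nu})$ members. ∎

By Theorem 8, this number of calls is worst-case optimal among algorithms that assemble their path from the solutions returned by the oracle. The algorithm does not need to know $\alpha$, and it never calls the solver outside $\gamma(I)$.

## 5 Applications

### 5.1 Cost-sensitive support vector machines

Consider labeled points $(x_i,y_i)$, $i=1,\dots,n$, with $x_i$ in a Hilbert space and $y_i=\pm1$. Each point belongs to a group $g(i)\in\{1,\dots,p\}$. For a cost vector $C\in[1,2]^p$ the objective is
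$$F\big(C,(w,b)\big)=\frac12\|w\|^2+\frac1n\sum_{i=1}^nC_{g(i)}\big(1-y_i(\langle w,x_i\rangle+b)\big)_+ .$$
A *chain* is a subset of $[1,2]^p$ that is totally ordered coordinatewise. It describes a sweep in which no cost ever decreases. The path complexity of a chain is the least number of solutions that provide an $\varepsilon$-approximation at each of its points.

**Theorem 12.** *For all data and all chains, the $\varepsilon$-path complexity is $O(\varepsilon^{-(1-2^{-p})})$. If the groups are the two classes, then this bound $O(\varepsilon^{-3/4})$ is tight: for every $\varepsilon$ it is attained, up to a constant factor, by some chain and some data in $[-1,1]\subset\mathbb R$.*

*Proof.* The point $(0,0)$ has objective value at most $2$. We may therefore discard all solutions whose average hinge loss exceeds $2$. For the remaining ones, the gradient in $C$ has norm at most $2$. On a chain, $C$ is a $1$-Lipschitz function of $\sum_jC_j\in[p,2p]$. After linear interpolation across gaps, the chain thus lies on a $p$-Lipschitz curve $[0,1]\to[1,2]^p$. Theorem 7 gives the upper bound.

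For the lower bound we may assume that $m=\lfloor(600\varepsilon)^{-1/4}\rfloor\ge1$. Let $N=16m^3$. The positive class consists of $N$ copies of $0$ and the points $\frac1m,\frac2m,\dots,1$. The negative class consists of $N$ copies of $-1$. So $n=2N+m\le33m^3$. With $v=1-b$, the objective is
$$\frac{w^2}2+\frac{C_+}n\Big(Nv_++\sum_{l=1}^m\Big(v-\frac{wl}m\Big)_+\Big)+\frac{C_-N}n\,(2-w-v)_+ .$$

Let $j_0,\dots,j_{2m^3-1}$ be the sequence $1,2,\dots,m,m,\dots,2,1$, repeated $m^2$ times. Define
$$C_+^i=1+\frac{2i}N\le\frac54,\qquad C_-^i=C_+^i\Big(1+\frac{j_i-\frac12}N\Big)<\frac32 .$$
Since $j_{i+1}\ge j_i-1$, we have $C_-^{i+1}-C_-^i\ge\frac2N-\frac5{4N}>0$. So these cost vectors form a chain.

Fix $i$, write $j=j_i$, and put
$$w_i=\frac{C_+^i}n\Big(N+j-\frac12+\frac{j^2}{2m}\Big)\in\Big[\frac13,\frac34\Big],\qquad v_i=\frac{w_ij}m .$$
We bound the objective at $C^i$ from below. For the hinge with $l=j$ use $z_+=\frac12z+\frac12|z|$. For the hinges with $l>j$ use $z_+\ge0$, and for all others use $z_+\ge z$. Each of these is an equality at $(w_i,v_i)$. The terms linear in $v$ cancel by the choice of $C^i_-$, and the terms linear in $w$ sum to $-w_iw$. Hence $(w_i,v_i)$ is optimal, and the error of any $(w,v)$ is at least
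$$\frac12(w-w_i)^2+\frac1{2n}\Big|v-\frac{wj_i}m\Big| .$$

There are $m^3$ indices $i$ in the ascending runs $1,\dots,m$. Suppose that $(w,v)$ is an $\varepsilon$-approximation for two of them, $i\ne i'$. Recall that $\varepsilon\le1/(600m^4)$.

- If $j_i\ne j_{i'}$, then $|w|/m\le4n\varepsilon$, so $|w|\le0.22$. But $w\ge\frac13-\sqrt{2\varepsilon}>\frac14$.
- If $j_i=j_{i'}$, then $|i-i'|\ge2m$. So $|w_i-w_{i'}|\ge\frac{4m}n\ge\frac4{33m^2}>2\sqrt{2\varepsilon}$, although both are within $\sqrt{2\varepsilon}$ of $w$.

Both cases are impossible, so $m^3=\Omega(\varepsilon^{-3/4})$ solutions are needed. ∎

Raising two class costs along a straight line thus takes $O(\varepsilon^{-1/2})$ solutions by [10], whereas raising them along a monotone curve can take $\Omega(\varepsilon^{-3/4})$. No choice of data or kernel is worse than that.

### 5.2 Convex hulls of curves

Definition 1 is symmetric in $\theta$ and $y$. Lemma 6 therefore also applies when the solutions lie on a curve and the parameters are unrestricted.

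**Theorem 13.** *Fix $d\ge2$. Every curve of length at most $1$ in $\mathbb R^d$ contains $O(\varepsilon^{-(1-2^{1-d})})$ points whose convex hull is within Hausdorff distance $\varepsilon$ of the convex hull of the curve. For every $\varepsilon$ there is such a curve for which any polytope within this distance has $\Omega(\varepsilon^{-(1-2^{1-d})})$ vertices.*

*Proof.* Let $p=d-1$ and $k=\alpha=1$, and parameterize the curve by a $1$-Lipschitz map $\Gamma$ on $I$. It suffices to approximate $\min_t\langle u,\Gamma(t)\rangle$ within $\varepsilon$ for all $u$ on the boundary of $[-1,1]^d$. We treat the $2d$ facets separately. By symmetry, let $u=(z,1)$ with $z\in[-1,1]^p$, and let $\gamma$ consist of the first $p$ coordinates of $\Gamma$.

As long as possible, choose $u_j=(z_j,1)$ for which all earlier points miss the minimum by more than $\varepsilon$, and add a minimizer $\Gamma(t_j)$. The numbers
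$$g_{ij}=\langle u_j,\Gamma(t_i)-\Gamma(t_j)\rangle/\sqrt p$$
show that the pairs $(\gamma(t_i),z_i/\sqrt p)$ are $\varepsilon/(3\sqrt p)$-separated. Lemma 6 gives the upper bound.

For the lower bound take the problem from Theorem 8, and let $\Gamma(t)=(\gamma(t),-h(t))$. This curve has length at most $\sqrt2$. The affine functions
$$\ell_\omega(\theta,s)=F(\theta,\tau(t^\omega))+s$$
are $\sqrt2$-Lipschitz. By the symmetry of (7), $\ell_\omega(\Gamma(t))=\varepsilon(t^\omega,\tau(t))$. So $\ell_\omega$ is nonnegative on the curve and vanishes at $\Gamma(t^\omega)$. By (8), for $\omega\ne\omega'$ we have $\ell_\omega+\ell_{\omega'}>\varepsilon$ on the curve, and hence on its convex hull.

A polytope within distance $\varepsilon/6$ of the hull has, for each $\omega$, a vertex with $\ell_\omega\le\sqrt2\varepsilon/6$. On the whole polytope,
$$\ell_\omega+\ell_{\omega'}>\varepsilon-2\sqrt2\varepsilon/6>2\sqrt2\varepsilon/6 .$$
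So these $\Omega(\varepsilon^{-\nu})$ vertices are distinct. Rescaling the curve and $\varepsilon$ by constants completes the proof. ∎

## References

[1] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal Bound on the Combinatorial Complexity of Approximating Polytopes. arXiv:1910.14459, 2019.

[2] F. R. Bach, D. Heckerman, and E. Horvitz. Considering Cost Asymmetry in Learning Classifiers. *Journal of Machine Learning Research*, 7:1713–1741, 2006.

[3] G. Berck, A. Bernig, and C. Vernicos. Volume Entropy of Hilbert Geometries. *Pacific Journal of Mathematics*, 245, 2010.

[4] K. Blechschmidt, J. Giesen, and S. Laue. Tracking Approximate Solutions of Parameterized Optimization Problems over Multi-Dimensional (Hyper-)Parameter Domains. In *ICML*, pages 438–447, 2015.

[5] E. M. Bronshteyn and L. D. Ivanov. The Approximation of Convex Sets by Polyhedra. *Siberian Mathematical Journal*, 16, 1975.

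[6] S. Bubeck and R. Eldan. The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier. In *COLT*, 2015. Full version: arXiv:1412.1587.

[7] Q. Dong, P. Grigas, and V. Gupta. Beyond Discretization: Learning the Optimal Solution Path. In *AISTATS*, 2025.

[8] R. M. Dudley. Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[9] J. Giesen, M. Jaggi, and S. Laue. Approximating Parameterized Convex Optimization Problems. In *ESA*, pages 524–535, 2010.

[10] J. Giesen, S. Laue, J. K. Mueller, and S. Swiercy. Approximating Concavely Parameterized Optimization Problems. In *NIPS*, pages 2105–2113, 2012.

[11] J. Giesen, S. Laue, and P. Wieschollek. Robust and Efficient Kernel Hyperparameter Paths with Guarantees. In *ICML*, pages 1296–1304, 2014.

[12] G. K. Kamenev. A Class of Adaptive Algorithms for Approximating Convex Bodies by Polyhedra. *Computational Mathematics and Mathematical Physics*, 32, 1992.

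[13] B. Klartag. On Convex Perturbations with a Bounded Isotropic Constant. *Geometric and Functional Analysis*, 16:1274–1290, 2006.

[14] J. Mairal and B. Yu. Complexity Analysis of the Lasso Regularization Path. In *ICML*, 2012.

[15] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe Grid Search with Optimal Complexity. In *ICML*, 2019.

[16] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[17] A. Prékopa. On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[18] G. Rote. The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions. *Computing*, 48:337–361, 1992.

[19] C. Vernicos. Approximability of Convex Bodies and Volume Entropy in Hilbert Geometry. *Pacific Journal of Mathematics*, 287, 2017.
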